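# Hardness from consistency: two general classes of coalescent-based species tree criteria are NP-hard to optimize

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** ASTRAL is statistically consistent under the multi-species coalescent, but its optimization problem is NP-hard, so large datasets are analysed within a restricted search space. A different optimality criterion might have kept the statistical guarantee while allowing an exact solution in polynomial time.

**Results:** Unless NP = RP, we rule this out for two classes of criteria that treat species names symmetrically. The first contains every consistent score for unrooted trees that is a sum over genes and tripartitions, provided that it rewards a sister pair in an otherwise unresolved radiation by an inverse-polynomial margin. The second contains every criterion that fits the coalescent to polynomially many summary statistics through a smooth loss, under polynomial conditioning assumptions. It includes the pseudo-likelihood of MP-EST. We also show that ASTRAL's score is essentially the only symmetric sum over unrooted gene trees that is consistent whenever the most probable quartets all belong to the species tree.

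## 1 INTRODUCTION

Because of incomplete lineage sorting, the genes of a set of species need not share one tree. The multi-species coalescent describes the resulting distribution of gene trees (Degnan and Rosenberg, 2009). A method is statistically consistent if, under this model, its probability of returning the species tree tends to one as genes are added.

Two leading consistent methods are defined by optimization problems. MP-EST maximizes a pseudo-likelihood by heuristic search (Liu *et al.*, 2010). ASTRAL maximizes the number of quartet trees shared with the gene trees (Mirarab *et al.*, 2014). It does so by dynamic programming (DP) over tripartitions, in the manner of Hallett and Lagergren (2000) and Bryant and Steel (2001). The DP takes exponential time unless the output must draw its bipartitions from a small set $\mathcal X$, and the optimal tree can then be missed. Mirarab *et al.* asked for more principled ways to choose $\mathcal X$, and for better methods.

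One response would be to change the criterion. Existing hardness results do not exclude this, because each concerns one objective: duplications (Ma *et al.*, 2000), deep coalescences (Zhang, 2011), balanced minimum evolution (Fiorini and Joret, 2012), or ASTRAL's own score on complete gene trees (Lafond and Scornavacca, 2017).

We derive hardness from the statistical behaviour of a criterion, without knowing its formula. Theorem 1 covers the symmetric, consistent scores to which ASTRAL's DP applies, subject to one sensitivity condition. Theorem 2 covers symmetric, smooth and well-conditioned fits of the model. These include MP-EST, for which we know of no published hardness proof. Theorem 3 drops the structural conditions and asks instead for consistency on every distribution whose most probable quartets agree with a tree. Among symmetric sums over unrooted gene trees, only ASTRAL's criterion then remains.

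The closest precedents are in voting theory. Young and Levenglick (1978) characterized Kemeny's rule by axioms, and Bartholdi *et al.* (1989) deduced that any rule obeying those axioms is NP-hard. Theorem 3 is an analogue for trees. The conditions of Theorems 1 and 2 do not single out a criterion, so those results need a different argument.

Several ingredients have earlier uses. Steel (1992) and Lafond and Scornavacca (2017) encoded ordering problems in caterpillars. Lemma 2 resembles the admissibility condition of Cohen-Addad *et al.* (2019). Lemma 5 is a robust hardness construction for least-squares tree fitting, versions of which were proved hard by Křivánek and Morávek (1986) and Day (1987).

## 2 APPROACH

*Notation.* The set $S$ has $n$ species, with one individual from each. The input consists of $k$ binary gene tree topologies on $S$. They are rooted, although a criterion may ignore the roots. A species tree $\sigma$ is a rooted binary tree with internal branch lengths in coalescent units, and $P_\sigma$ is its gene tree distribution. Lengths $0$ and $\infty$ are allowed as limits. A *cherry* is a pair of sister leaves.

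Let $P_0$ be the distribution when all internal lengths are zero, that is, Kingman's coalescent on $S$. Let $P_{ij}$ be the distribution when $i$ and $j$ merge first and Kingman's coalescent does the rest. It comes from a species tree whose only non-zero internal branch is infinitely long and lies above $\{i,j\}$. We write $E_0$ and $E_{ij}$ for the expectations.

A *matrix* is a real function on unordered pairs of distinct species. Unmarked norms and inner products are Euclidean. Throughout, $K=K(n)\ge1$ is a fixed integer polynomial, and conditions on a criterion are required for all sufficiently large $n$.

*Tripartition scores.* A score $s(T,g)$ defines the following problem.

- Input: gene trees $g_1,\dots,g_k$ on $S$.
- Output: an unrooted binary tree $T$ maximizing $\sum_r s(T,g_r)$.

Each internal node $v$ of $T$ divides $S$ into a tripartition $\tau_v$. We consider four conditions.

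- **(S1) Symmetry.** The score takes values in $[0,1]$, and is unchanged when $T$ and $g$ are relabelled by the same permutation.
- **(S2) Decomposition.** $s(T,g)=\sum_v W(\tau_v,g)$ for some function $W$.
- **(S3) Consistency.** For every species tree with positive finite internal lengths, the probability that its unrooted topology is the unique optimum tends to one as $k\to\infty$.
- **(S4) Sensitivity.** If $T$ has the cherry $\{i,j\}$ and $T'$ does not, then $E_{ij}\,s(T,g)-E_{ij}\,s(T',g)\ge 1/K$.

Condition (S2) is what the DP needs, and $W$ may depend on the whole gene tree in any way. Condition (S4) gives a non-negligible reward to a cherry that occurs in every gene tree.

Let $Q(T)$ be the set of quartet trees of $T$. ASTRAL's score $|Q(T)\cap Q(g)|/\binom n4$ satisfies (S1)–(S3) (Mirarab *et al.*, 2014). It also satisfies (S4). Under $P_{ij}$, every quartet $ij|ab$ occurs surely, and each four-set not containing both $i$ and $j$ is resolved uniformly. A tree without the cherry misses some quartet $ij|ab$.

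*Smooth fits.* Let $\Phi(g)\in[0,1]^N$, with $N\le K$, be a vector of summary statistics whose coordinates are permuted when the species are relabelled. Write $\theta(P)=\sum_gP(g)\Phi(g)$, also for signed measures, and set $\theta_\sigma=\theta(P_\sigma)$ and $\theta_0=\theta(P_0)$. A loss $L$, defined on pairs of points in the convex hull of the values of $\Phi$, gives the following problem.

- Input: gene trees on $S$, with average summary $\hat\theta$.
- Output: the topology of a species tree $\sigma$ minimizing $L(\hat\theta,\theta_\sigma)$.

We consider three conditions.

- **(F1) Separation.** $L(x,y)\ge\|x-y\|^2/K$.
- **(F2) Smoothness.** There is a quadratic form $H$, invariant under relabelling, with $\|z\|^2/K\le H(z)\le K\|z\|^2$. It satisfies $|L(x,y)-H(x-y)|\le Kr^3$ whenever $x$ and $y$ are within distance $r\le1/K$ of $\theta_0$.
- **(F3) Identifiability.** If $\|\theta_\sigma-\theta_0\|\le1/K$, then $\sigma$ has total internal length at most $K\|\theta_\sigma-\theta_0\|$, possibly after a re-rooting that preserves $\theta_\sigma$ and the unrooted internal lengths.

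For MP-EST, $\Phi$ lists the indicators of rooted triples. Maximizing the pseudo-likelihood is the same as minimizing $L(x,y)=\sum_\tau x_\tau\log(x_\tau/y_\tau)$. Pinsker's inequality gives (F1). Every coordinate of $\theta_0$ is $1/3$, so Taylor's theorem gives (F2) with $H(z)=\frac32\|z\|^2$. An internal branch of length $t$ gives some triple the probability $1-\frac23e^{-t}$, which implies (F3).

The same argument applies to quartet pseudo-likelihood. Quartet probabilities obey the same formula and do not depend on the root (Allman *et al.*, 2011), so we may re-root at an internal node.

*Gene trees near a polytomy.* For a matrix $w$, define

$$V(w)=\sum_{ij}w(ij)\,(P_{ij}-P_0).$$

Since $P_0$ is the average of the $P_{ij}$, the map $V$ vanishes on constant matrices. Let $u_\sigma(ij)$ be the total length of the internal branches of $\sigma$ ancestral to both $i$ and $j$.

LEMMA 1. *(a) If $\sigma$ has total internal length $h$, then $\|P_\sigma-P_0-V(u_\sigma)\|_1\le n^4h^2$.*

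*(b) If $w$ has rational entries in $[-1,1]$ and $0<\varepsilon\le n^{-2}$ is rational, then $P_0+\varepsilon V(w)$ is a probability distribution that can be sampled in expected polynomial time.*

Proof: (a) Name each lineage after its least species. On each internal branch, give every pair of species below it a Poisson clock of rate one. A ring merges the two lineages if both names are still in use. This generates the coalescent below the root.

The number of rings is Poisson with mean $\Lambda=\sum u_\sigma(ij)\le n^2h/2$. With probability $e^{-\Lambda}$ there is no ring, and the gene tree has law $P_0$. With probability $u_\sigma(ij)e^{-\Lambda}$ there is exactly one, belonging to $ij$, and the law is $P_{ij}$. The other cases have probability at most $\Lambda^2/2$. The total error is therefore at most $2\Lambda^2$.

(b) Let $\bar w$ be the mean entry. Choose $ij$ with probability $\binom n2^{-1}+\varepsilon(w(ij)-\bar w)\ge0$, and sample from $P_{ij}$. ∎

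Thus the model moves away from $P_0$ along tree-like matrices, whereas an input can move along any matrix. Both reductions use this freedom.

*Meaning of hardness.* We call a criterion *hard* if the following hold.

- No randomized polynomial-time algorithm finds an optimal tree, unless NP = RP.
- No randomized algorithm does so in time $2^{o(n)}k^{O(1)}$, unless the randomized exponential time hypothesis fails.

We reduce from Maximum Cut (Garey *et al.*, 1976) and from Betweenness (Opatrny, 1979). Betweenness asks for a linear order of items in which, for each given triple $(a,b,c)$ of distinct items, $b$ lies between $a$ and $c$. Both problems are NP-hard, and the standard reductions from 3-SAT through not-all-equal 3-SAT have linear size. By the sparsification lemma (Impagliazzo *et al.*, 2001), it suffices to give randomized polynomial-time reductions in which $n$ is linear in the number of vertices or items.

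## 3 RESULTS

### Results on tripartition scores

THEOREM 1. *Every score satisfying (S1)–(S4) is hard.*

We first determine how such a score behaves near $P_0$. Define

$$F_T(ij)=E_{ij}\,s(T,g)-E_0\,s(T,g),\qquad F_T[U]=\sum_{\{i,j\}\subseteq U}F_T(ij).$$

Then $|F_T(ij)|\le1$ and $F_T[S]=0$.

LEMMA 2. *(a) $E_0\,s(T,g)$ does not depend on $T$.*

*(b) If $U$ is one side of an edge of $T$, possibly a pendant edge, then $F_T[U]\ge F_{T'}[U]$ for every $T'$.*

*(c) $F_T(ij)=\sum_v\kappa(\tau_v;i,j)$, where $\kappa(\tau;i,j)$ depends only on $\tau$ and on which of its parts contain $i$ and $j$.*

Proof: By (S3) and the law of large numbers, the topology of $\sigma$ maximizes the expected score under $P_\sigma$. By continuity, this remains true when some lengths are zero. Setting all of them to zero gives (a).

For (b), we may assume $|U|\ge2$. Root $T$ on the given edge. Give the branch above $U$ length $t$ and all other internal branches length zero. By (a) and Lemma 1, the expected score of $T$ minus that of $T'$ is $t(F_T[U]-F_{T'}[U])+O(t^2)$. This is non-negative, and we let $t\to0$.

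For (c), average $W$ over simultaneous relabellings of its arguments. By (S1), this preserves (S2). Put $\kappa(\tau;i,j)=E_{ij}W(\tau,g)-E_0W(\tau,g)$. This is invariant under permutations that preserve each part of $\tau$. ∎

LEMMA 3. *Let $A,B,C,D$ be the leaf sets of the four subtrees around an internal edge of $T$, arranged as $AB|CD$. Let $T'$ join the same subtrees in another way, and put $\Delta=F_T-F_{T'}$. Then $\Delta$ vanishes within each of the four sets. Moreover, there is $\gamma\ge0$ such that*

$$\Delta=\frac{\gamma}{|A||B|}\ \text{ on }A\times B,\qquad \Delta=\frac{\gamma}{|C||D|}\ \text{ on }C\times D.$$

*If $C$ and $D$ are single leaves, then $\gamma\ge1/K$.*

Proof: Call the four sets blocks. The tripartitions in which the trees differ have parts that are unions of blocks. By Lemma 2(c), $\Delta(ij)$ depends only on the blocks containing $i$ and $j$.

Each block $X$ and its complement are sides of an edge in both trees. Lemma 2(b) therefore gives $\Delta[X]=\Delta[S\setminus X]=0$. In particular, $\Delta$ vanishes within $X$.

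Write $\Delta(X,Y)$ for the sum over $X\times Y$. As $\Delta[S]=0$, we have $\sum_{Y\ne X}\Delta(X,Y)=0$ for each block $X$. Adding these equations for $A$ and $B$, and subtracting those for $C$ and $D$, gives $\Delta(A,B)=\Delta(C,D)$.

Call this value $\gamma$. It equals $\Delta[A\cup B]$, which is non-negative by Lemma 2(b). The last assertion follows from (S4) and Lemma 2(a). ∎

Fix two species $p,q$. A *$pq$-caterpillar* is a tree whose internal nodes all lie on the path from $p$ to $q$. It places the other $m=n-2$ species in positions $1,\dots,m$, starting from $p$. For any tree $T$ and distinct $i,j\notin\{p,q\}$, define

$$\rho_T(i,j)=\tfrac12\big(F_T(ip)+F_T(iq)+F_T(jp)+F_T(jq)\big)-F_T(ij)-F_T(pq).$$

Put $\delta=1/(Kn^2)$. The next lemma shows that the score can force a caterpillar and then measure distances along it.

LEMMA 4. *(a) $F_T(pq)$ has the same value $F^*$ on all $pq$-caterpillars, and is at least $F^*+\delta$ on every other tree.*

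*(b) There are numbers $x_1\le\dots\le x_m$ with $x_{t+2}-x_t\ge\delta$ such that, in any $pq$-caterpillar, species $i,j$ in positions $a,b$ satisfy $\rho_T(i,j)=|x_a-x_b|$.*

Proof: (a) The first claim follows from (S1). In any other tree, some subtree with at least two leaves hangs from the path. Let $C,D$ be its two halves, and let $A\ni p$ and $B\ni q$ be the other two subtrees at its point of attachment.

Replace $AB|CD$ by $AC|BD$. This lengthens the path and, by Lemma 3, does not increase $F_T(pq)$. Repeat until the tree is a $pq$-caterpillar. In the last step $C$ and $D$ are single leaves, so that step lowers $F_T(pq)$ by at least $1/(K|A||B|)\ge\delta$.

(b) By (S1), we may fix one caterpillar $T$ and name the species by their positions. Write $F=F_T$ and $x_i=\frac12(F(iq)-F(ip))$.

Let $i<j$. At every node, either $p$ and $i$ lie in the same part, or $j$ and $q$ do. Lemma 2(c) gives

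$$F(ij)+F(pq)=F(iq)+F(jp),$$

and hence $\rho_T(i,j)=x_j-x_i$.

For $1\le t<m$, let $A=\{p,1,\dots,t-1\}$ and $D=\{t+2,\dots,m,q\}$. Exchanging the leaves $t$ and $t+1$ is a rearrangement as in Lemma 3. By that lemma and (S1), there is $\gamma_t\ge0$ with

$$F(i,t)-F(i,t+1)=\frac{\gamma_t}{t}\quad(i\in A),\qquad F(t+1,q)-F(t,q)=\frac{\gamma_t}{|D|}.\tag{1}$$

Thus $x_{t+1}-x_t\ge\gamma_t/n\ge0$.

Now let $t\le m-2$ and $U=A\cup\{t+2\}$. Let $T''$ be the rearrangement of $T$ in which $\{t,t+1\}$ is a cherry. By Lemma 3, $F_{T''}-F$ vanishes within $A$ and is at least $1/(K|A||D|)$ on $A\times D$. Hence

$$F_{T''}[U]\ge F[U]+1/(Kn).$$

On the other hand, exchanging $t$ and $t+2$ in $T$ gives a tree in which $U$ is a side of an edge. Lemma 2(b) and (S1) imply $F_{T''}[U]\le F[A\cup\{t\}]$. Using (1),

$$\frac1{Kn}\le F[A\cup\{t\}]-F[U]=\gamma_t+\frac{t}{t+1}\gamma_{t+1}.$$

Therefore $x_{t+2}-x_t\ge(\gamma_t+\gamma_{t+1})/n\ge\delta$. ∎

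Proof of Theorem 1: Take a Betweenness instance. The species are $p$, $q$ and four copies of each item. With $M=13n^3/\delta$, define

$$\Psi(T)=M\,F_T(pq)+\sum_{(i,j,l)}\big(\rho_T(i,j)+\rho_T(j,l)-\rho_T(i,l)\big).$$

The sum runs over all choices of copies $i,j,l$ of the items $a,b,c$ in each given triple. It has at most $n^3$ terms, each of absolute value at most 12.

By Lemma 4(a), a tree that is not a $pq$-caterpillar has $\Psi(T)>MF^*+\delta$. On a $pq$-caterpillar, every term of the sum is non-negative by Lemma 4(b). If the instance is satisfiable, order the items by a solution and keep the copies of each item together. Every term then vanishes, so $\min\Psi=MF^*$.

*Decoding.* Suppose $\Psi(T)<MF^*+\delta$, so that $T$ is a $pq$-caterpillar. We select one copy of each item, with no two selected copies in adjacent positions.

Split the copies of each item into two couples. These couples form a matching, as do the position pairs $\{1,2\},\{3,4\},\dots$. A union of two matchings is bipartite, so we can properly two-colour it and keep one colour class. Two copies of each item survive. Make these a couple, and repeat on the survivors with the position pairs $\{2,3\},\{4,5\},\dots$. This gives the selection.

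By Lemma 4(b), the selected copies have $x$-values at least $\delta$ apart. If their order violated a triple, its term would be at least $2\delta$. Their order is therefore a solution.

*Gene trees.* Write $\Psi(T)=-Z\langle w,F_T\rangle$, where $w$ has entries in $[-1,1]$ and $Z>0$ is polynomially bounded. Both can be computed from the instance and $K$ alone. Draw $k$ gene trees from $P_0+\varepsilon V(w)$, with $\varepsilon=n^{-2}$. By Lemma 2(a), the expected score of $T$ is a constant minus $\varepsilon\Psi(T)/Z$.

There are fewer than $(2n)^n$ trees. By Hoeffding's inequality, polynomially many genes put all average scores within $\varepsilon\delta/(3Z)$ of their expectations, with probability at least $0.99$. Every optimal tree then has $\Psi(T)\le\min\Psi+2\delta/3$. If the instance is satisfiable, such a tree decodes to a solution, which we can verify. ∎

COROLLARY. *Suppose that (S1)–(S4) hold and $W$ is computable in polynomial time. Unless NP = RP, no polynomial-time procedure builds a set $\mathcal X$ that always contains the bipartitions of an optimal tree.*

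Proof: The DP would find an optimal tree in time polynomial in $n$, $k$ and $|\mathcal X|$. ∎

For such $W$, the unrestricted DP takes $3^n$ times polynomial time. Under the randomized exponential time hypothesis, the optimal dependence on $n$ is thus $2^{\Theta(n)}$ for each of these scores.

### Results on smooth fits

THEOREM 2. *Every criterion satisfying (F1)–(F3) is hard. In particular, the pseudo-likelihood of MP-EST and the quartet pseudo-likelihood are hard.*

Call a matrix *additive* if its entries have the form $a_i+a_j$. Say that $u$ *follows* a tree $T$ if, for each quartet $ab|cd$ of $T$,

$$u(ab)+u(cd)\ge u(ac)+u(bd)=u(ad)+u(bc).\tag{2}$$

The indicator of the pairs inside a clade satisfies (2), so $u_\sigma$ follows the topology of $\sigma$. Adding an additive matrix preserves (2).

Take a simple graph $G$ on vertices $1,\dots,m$, with edge set $E$. We may assume $m$ is large. Use $n=2m$ species, a pair of twins $i,i'$ for each vertex. Define two matrices, with unspecified entries zero.

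- $w_0$ is $-1$ on each pair of twins.
- For each edge $ij$, the matrix $w_1$ is $-1$ on $ij$ and $i'j'$, and $+1$ on $ij'$ and $i'j$.

Let $w=w_0+\xi w_1$, where $\xi=m^{-4}$. Its row sums are constant.

A cut of $G$ extends to a bipartition of $S$ by placing each $i'$ opposite $i$. Fix a maximum cut. Let $u^*$ be $-1/m$ on pairs separated by its bipartition, and zero on the others.

LEMMA 5. *If $u$ follows $T$ and $\|u-w\|^2\le\|u^*-w\|^2+\xi^2$, then $T$ has a bipartition that extends a maximum cut of $G$.*

Proof: For each $i<j$, choose whichever of the pairings $\{ij,i'j'\}$ and $\{ij',i'j\}$ has the smaller sum under $u$, breaking ties arbitrarily. By (2), this sum $\mu_{ij}$ is at most $u(ii')+u(jj')$.

Let $v$ be $-1/m$ on the twin pairs and the chosen pairs, and zero elsewhere. Direct calculation gives

$$\|v-w_0\|^2=m-1,\qquad\langle v,v-w_0\rangle=0,$$

$$\langle u,v-w_0\rangle=\frac1m\sum_{i<j}\big(u(ii')+u(jj')-\mu_{ij}\big)\ge0.$$

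Hence $\|u-w_0\|^2\ge m-1+\|u-v\|^2$. Since $\langle w_0,w_1\rangle=0$, expanding the squares gives

$$\|u-w\|^2\ge m-1+\|u-v-\xi w_1\|^2-2\xi\langle v,w_1\rangle,$$

$$\|u^*-w\|^2=m-1+\xi^2\|w_1\|^2-2\xi\langle u^*,w_1\rangle.$$

As $\|w_1\|^2\le2m^2$, the hypothesis implies

$$\|u-v-\xi w_1\|^2+2\xi\langle u^*-v,w_1\rangle\le3m^2\xi^2.\tag{3}$$

Both $|\langle v,w_1\rangle|$ and $|\langle u^*,w_1\rangle|$ are at most $m$. The first term of (3) is therefore at most $5m^{-3}$. For large $m$, every entry of $u-v$ is smaller than $1/(4m)$ in absolute value.

Write $a\sim b$ if $a=b$ or $v(ab)=0$. Each species is related to exactly one member of every other twin pair, and its twin is related to the other member. Suppose $a\sim b$ and $a\sim c$ but $b\not\sim c$, and let $a'$ be the twin of $a$. The three pair sums of $v$ on $\{a,a',b,c\}$ are $-2/m$, $-1/m$ and $-1/m$. Then $u$ has a unique smallest pair sum on this set, contradicting (2).

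Thus $\sim$ is an equivalence relation with two classes, and they separate every pair of twins. Take two species from each class. The pairing that respects the classes has the strictly largest sum under $u$, so $T$ displays that quartet. Since this holds for all such choices, the classes form a bipartition of $T$.

If the corresponding cut has $e$ edges, then $\langle v,w_1\rangle=2(2e-|E|)/m$. Let $e^*$ be the maximum cut size. Inequality (3) gives $e^*-e\le3m^3\xi/8<1$, so $e=e^*$. ∎

Proof of Theorem 2: For a matrix $z$, let $J(z)=H(\theta(V(z)))$. This quadratic form is non-negative and invariant under relabelling, and it vanishes on constants.

Let $z^\circ$ be the orthogonal projection of $z$ onto the matrices with zero row sums. The remainder $z-z^\circ$ is additive. By Young's rule (Sagan, 2001), the matrices with zero row sums form the absolutely irreducible representation of the symmetric group indexed by $(n-2,2)$. This representation does not occur in the additive matrices. Schur's lemma gives a number $\lambda\ge0$ such that

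$$J(z)=\lambda\|z^\circ\|^2+J(z-z^\circ).\tag{4}$$

The last term is zero when $z$ has constant row sums, since $z-z^\circ$ is then constant.

To bound $\lambda$, take a species tree with two complementary clades of size $m$. Give the branches above them length $t$, and all other internal branches length zero. Then $u_\sigma=tb$, where $b$ indicates the pairs within a clade.

Condition (F3) gives $\|\theta_\sigma-\theta_0\|\ge2t/K$ for small $t$. Letting $t\to0$ in Lemma 1 gives $\|\theta(V(b))\|\ge2/K$, and so $J(b)\ge4/K^3$. As $b$ has constant row sums, $\lambda\ge4/(K^3n^2)$.

Below, $O^*(\cdot)$ hides a polynomial in $n$ that depends only on $K$. Let $\varepsilon$ be a sufficiently small inverse polynomial, and draw gene trees from $P_0+\varepsilon V(w)$. By Hoeffding's inequality, polynomially many suffice to give, with probability at least $0.99$,

$$\|\hat\theta-\theta_0-\varepsilon\theta(V(w))\|\le\varepsilon^2.$$

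On this event, Lemma 1 and (F2) show that any $\sigma$ of total internal length $O^*(\varepsilon)$ satisfies

$$L(\hat\theta,\theta_\sigma)=J(\varepsilon w-u_\sigma)+O^*(\varepsilon^3).\tag{5}$$

Consider the species tree whose only non-zero internal branches have length $\varepsilon/m$ and lie above the two sides of the extended maximum cut. Its matrix is $\varepsilon u^*$ plus a constant. By (4) and (5), its loss is at most

$$\varepsilon^2\lambda\|w-u^*\|^2+O^*(\varepsilon^3).$$

An optimal $\sigma$ therefore has loss $O^*(\varepsilon^2)$. By (F1), $\|\theta_\sigma-\theta_0\|=O^*(\varepsilon)$. By (F3), we may assume that its total internal length is $O^*(\varepsilon)$, so (5) applies to it.

Put $u=w-(w-u_\sigma/\varepsilon)^\circ$. This matrix differs from $u_\sigma/\varepsilon$ by an additive matrix, so it follows the topology of $\sigma$. By (4) and (5), the loss of $\sigma$ is at least $\varepsilon^2\lambda\|w-u\|^2-O^*(\varepsilon^3)$. Optimality and the lower bound on $\lambda$ give

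$$\|w-u\|^2\le\|w-u^*\|^2+O^*(\varepsilon).$$

Choose $\varepsilon$ so that the last term is at most $\xi^2$. By Lemma 5, checking the bipartitions of the returned tree finds a maximum cut. ∎

### Uniqueness of the quartet score

The consistency proof for exact ASTRAL uses one property of the coalescent: on every four species, the most probable quartet is that of the species tree. Call a score on unrooted gene trees *quartet-consistent* if this property suffices. That is, whenever the quartets of $T$ are strictly the most probable ones under a gene tree distribution, $T$ is the unique optimum with probability tending to one.

THEOREM 3. *Let $n\ge4$. A real-valued score on pairs of unrooted binary trees that is invariant under relabelling is quartet-consistent if and only if*

$$s(T,g)=\alpha\,|Q(T)\cap Q(g)|+\beta(g)$$

*for some $\alpha>0$ and some function $\beta$.*

Proof: The "if" direction follows from the law of large numbers. For the converse, let $z$ be a signed measure on gene trees with total mass zero. Its *quartet vector* records, for each quartet, the mass of the trees displaying it. This vector lies in the space $Y$ of vectors whose three entries on each four-set sum to zero.

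*Every vector in $Y$ occurs.* Otherwise some non-zero $y\in Y$ is orthogonal to all quartet vectors, so that $\sum_{\tau\in Q(g)}y(\tau)$ is independent of $g$.

Colour $S$ with colours $1,2,3,4$, and let $\Gamma$ be the sum of $y(ab|cd)$ over species $a,b,c,d$ with these respective colours. If a colour is unused, then $\Gamma=0$. Otherwise, join fixed subtrees on the four colour classes in the three possible ways. The resulting trees differ only on four-sets with all four colours. Their sums over these four-sets are equal and add up to zero, so again $\Gamma=0$.

Now fix distinct $a,b,c,d$ and the colours of all other species. Let $a,c$ range over colours $\{1,3\}$ and $b,d$ over $\{2,4\}$. Add the 16 values of $\Gamma$, with a factor $-1$ for each of these four species coloured 3 or 4. Terms omitting any of the four cancel, leaving

$$0=2y(ab|cd)+2y(ad|bc)=-2y(ac|bd).$$

Hence $y=0$, a contradiction.

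*The score is determined.* Extend $s$ linearly in its second argument. By quartet-consistency, the law of large numbers and continuity, $T$ maximizes the expected score whenever its quartets are weakly the most probable. Here continuity is applied by mixing in a small mass at $T$.

All trees therefore tie under the uniform distribution $\pi$. Since $\pi$ has full support, we may perturb it by a small multiple of any $z$ of total mass zero. Thus $T$ maximizes $s(\cdot,z)$ whenever its quartets have weakly the largest entries in the quartet vector of $z$. In particular, all trees tie when that vector is zero. So $s(T,z)-s(T',z)$ depends only on the quartet vector.

For each quartet $\tau$, choose $z_\tau$ whose quartet vector is $2/3$ at $\tau$, $-1/3$ at its two alternatives, and zero elsewhere. All trees displaying $\tau$ maximize $s(\cdot,z_\tau)$, and all other trees maximize $s(\cdot,-z_\tau)$. Hence $s(\cdot,z_\tau)$ is constant on each of these two sets. By symmetry, the difference $\alpha$ between the two values does not depend on $\tau$.

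The point mass at $g$ minus $\pi$ has the same quartet vector as $\sum_{\tau\in Q(g)}z_\tau$. Therefore

$$s(T,g)-s(T',g)=\alpha\big(|Q(T)\cap Q(g)|-|Q(T')\cap Q(g)|\big).$$

Quartet-consistency for a point mass gives $\alpha>0$. ∎

These scores have exactly the optimal trees of ASTRAL. Maximizing the total number of quartets shared with complete binary input trees is NP-hard (Lafond and Scornavacca, 2017, Theorem 4). So every symmetric quartet-consistent score is NP-hard to optimize, with no assumption of decomposition or sensitivity.

## 4 DISCUSSION AND CONCLUSIONS

Within conditions (S1)–(S4), no new choice of tripartition weights removes the computational difficulty of ASTRAL. Consistency forces all resolutions of a polytomy to tie in expectation. Together with the other conditions, these ties impose enough structure to encode an ordering problem. The reductions never evaluate the criterion, and for a given $K$, one construction works for a whole class.

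The theorems concern exact optimization in the worst case. The hard inputs come from mixtures of coalescent distributions, so the results do not show that data from a single species tree are hard. Nor do they conflict with consistent polynomial-time methods, such as default ASTRAL, that do not promise a global optimum.

We have not proved hardness for every consistent sum over genes. Theorem 1 requires unrooted output, decomposition and sensitivity, and Theorem 3 requires consistency beyond the coalescent. The main open question is whether Theorem 1 holds without (S2). A counterexample would be a consistent, exactly solvable criterion of a kind that ASTRAL's DP cannot express.
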